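\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\pf}[1]{\medskip\noindent\textit{(#1:)}}
\renewcommand{\abstractname}{Summary}

\title{Constraint satisfaction in model reference adaptive control is undecidable, even for a third-order plant with a parameter margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model reference adaptive controllers (MRACs) for plants with state and input constraints come with a stability condition that must be checked, either offline or along the trajectory. In this article, we show that no algorithm can do this without conservatism for the MRAC that combines reference modification with a barrier Lyapunov function. The nominal plant can be any controllable single-input plant of order at least three with rational coefficients and all poles in the open right half-plane. The nominal gain can be any rational point of an open set containing the minimum-energy LQ gain. We construct one continuous periodic reference and one small ball of unknown constant parameters, and we compute a ball of initial conditions for each Turing machine. If the machine never halts, the constraints and the stability condition hold forever for every plant in the ball, and the estimates converge. If it halts, the nominal state diverges. Hence every sound verification method, offline or online, leaves infinitely many safe cases uncertified. The loop has a single saturation and no disturbances.
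\end{abstract}

\section{Introduction}\label{sec1}

An adaptive controller is of little use in a safety-critical system unless one can confirm that it will respect the limits on the state and the actuator. For an unstable plant with a bounded input this cannot be true of all initial states and references. Every guarantee is therefore conditional, and its value depends on whether the condition can be checked.

The usual treatment of input limits in model reference adaptive control (MRAC) removes the effect of saturation from the error that drives adaptation \cite{KaAn,LaHo}. Barrier Lyapunov functions have been added to handle state limits \cite{GhBh,ChSuNa}, and feasibility conditions for simultaneous constraints remain under study \cite{YoHuAn}. Chattopadhyay, Sukumar and Natarajan \cite{ChSuNa} made verifiability the central issue. Their controller meets both constraints provided that an inequality between measured signals holds for all time. They propose to check this inequality online, or to replace it by an offline bound. The two differ widely: in their example the online check succeeds over the simulated interval with input limit $3$, while the offline bound asks for $17.6$. It is natural to look for an exact offline test, or for a rule that says when the online check has run long enough.

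Known undecidability results do not exclude either. Those for saturated systems concern discrete time, with a saturation in every coordinate and a matrix built to encode a machine \cite{SiSo,BBKT}; see \cite{Lo} for a consequence in predictive control. The low-dimensional constructions in \cite{Mo,KoCoGa,AsMaPn} design a map or a vector field with many pieces. The construction in \cite{GrZh} survives perturbations, but it stores data in unbounded state variables, which a state constraint forbids. On bounded domains the known results on margins are positive. Robustness to small persistent disturbances makes safety verifiable \cite{Fr,AsBo,BlBo} and yields a barrier certificate \cite{Ra}. One might thus expect that a low-order loop with one saturation can be certified whenever it is safe for a whole ball of plants.

Our contributions answer two questions.
\begin{enumerate}
\item Can the constraints, or the stability condition of \cite{ChSuNa}, be verified exactly, either offline or from a finite part of the trajectory? They cannot. This holds for every rational, controllable, single-input nominal plant of order $n\ge3$ whose poles all have positive real part, with a nominal gain near the minimum-energy LQ gain and one specially constructed periodic reference. Only the initial conditions vary from one instance to another.
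\item Does a margin in the unknown parameters help? It does not. The safe instances in Theorem \ref{th:main} are safe for all constant parameters in one fixed small ball, with adaptation active. They also tolerate errors in the initial data, of a size that depends on the instance. No algorithm separates them from instances in which the nominal state diverges.
\end{enumerate}

The proof uses the reference as a program. A reference that keeps the control demand below, above or exactly at the saturation limit makes small deviations from a periodic motion follow one of three vector fields. These are enough to run a counter machine on the direction of the deviation while its size shrinks. Halting makes the size grow. A parameter error would eventually corrupt this computation and could imitate halting. The main step is to make the loop detect its own parameter error and abandon the computation safely before that happens.

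The coding of a machine by affine maps of rectangles follows \cite{Mo,KoCoGa}. The controllability argument in Lemma \ref{lm:lq} follows \cite{JuSu}, and the convergence of the estimates is a persistent excitation argument as in \cite{MoNa}. Moving sets by flows that act on one half-space at a time is familiar from the control of neural differential equations \cite{RuZu}.

Section \ref{sec2} states the problem. Section \ref{sec3} describes the maps that the loop can produce near the saturation limit. Section \ref{sec4} proves the main theorem. Section \ref{sec5} gives an example and Section \ref{sec6} concludes.

\medskip\noindent{\it Notations:} $\|\cdot\|_2$ is the Euclidean norm and $|\cdot|$ is the maximum norm. We write $y_+=\max(y,0)$ and $\sat(y)=\max(-1,\min(y,1))$. The unit vectors of $\R^n$ are $e_1,\dots,e_n$, and $GL_n^+$ is the group of real $n\times n$ matrices with positive determinant. A number is computable if an algorithm approximates it to any requested accuracy. The constant $C$ may change from line to line.

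\section{Problem Statement}\label{sec2}

Consider the plant $\dot X=AX+B\lambda u$ with $X(t)\in\R^n$ and $u(t)\in\R$, and the target system $\dot X_m=A_mX_m+bf$. Under the matching conditions $A_m-A=B\lambda K^\top$ and $b=B\lambda l$, the plant is
\begin{equation}\label{eq:plant}
\dot X=A_mX+\tfrac1l\,b\,(u-K^\top X),
\end{equation}
where $\theta=(K,l)$ is constant and unknown. We scale $u$ and $f$ so that the input limit is $1$ and the nominal parameter is $\theta_0=(K_0,1)$. The nominal plant is then $\dot X=A_0X+bu$, with $A_m=A_0+bK_0^\top$.

The controller of \cite{ChSuNa}, with estimate $\hat\theta=(\hat K,\hat l)$ and modified reference $v$, is
\begin{gather}
u=\sat(\hat K^\top X+\hat lf),\qquad v=\frac{u-\hat K^\top X}{\hat l},\qquad \dot X_m^s=A_mX_m^s+bv,\qquad E=X-X_m^s,\label{eq:ctrl}\\
\dot{\hat K}=-\Gamma_K\mu X,\qquad \dot{\hat l}=-\Gamma_l\mu v,\qquad \mu=\frac{2M^2E^\top Pb}{(M^2-E^\top PE)^2}.\label{eq:adapt}
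\end{gather}
Here $\Gamma_K,\Gamma_l,M>0$, and $A_m^\top P+PA_m=-Q$ with $P,Q$ positive definite. The updates are projected onto $\{\|\hat K\|_2\le M_K,\ m_l\le\hat l\le M_l\}$, where $\|K_0\|_2<M_K$ and $0<m_l<1<M_l$. All these design constants are arbitrary and fixed.

\medskip\noindent\textbf{Input constraint:} $|u(t)|\le1$. This is enforced by \eqref{eq:ctrl}.

\medskip\noindent\textbf{State constraint:} For a given $M_x$,
\begin{equation}\label{eq:state}
\|X(t)\|_2<M_x\qquad\forall\ t\ge0.
\end{equation}
\textbf{Stability condition:} For a given bound $f_M$ on $|f|$,
\begin{equation}\label{eq:cond}
1\ge|\hat K^\top(t)X(t)|-\hat l(t)f_M\qquad\forall\ t\ge0.
\end{equation}
The signal $v$ is the point nearest to $f$ in the interval $\{y:|\hat K^\top X+\hat ly|\le1\}$, and \eqref{eq:cond} says that this interval meets $[-f_M,f_M]$. So \eqref{eq:cond} gives $|v|\le f_M$. Then $X_m^s$ is bounded, and the barrier bounds $E$. This is how \eqref{eq:state} is derived in \cite{ChSuNa}.

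We make two assumptions on the nominal data.

\begin{assumption}\label{as:plant}
The order $n$ is at least $3$. The entries of $A_0$, $b$ and $K_0$ are rational, $(A_0,b)$ is controllable, and both $-A_0$ and $A_m$ are Hurwitz.
\end{assumption}

\begin{assumption}\label{as:switch}
There are $Z_1,\dots,Z_k\in\{A_0,A_m\}$ such that the map $\Xi(t_1,\dots,t_k)=e^{t_kZ_k}\cdots e^{t_1Z_1}$ takes the value $I$, with derivative of rank $n^2$, at some point with all $t_i>0$.
\end{assumption}

Lemma \ref{lm:lq} shows that the minimum-energy design, which is standard for such plants \cite{HuLi}, satisfies Assumption \ref{as:switch}. Fix rational numbers $R$ and $W$, and define $f_0$, as follows:
\begin{equation}\label{eq:RW}
R>\int_0^\infty\|e^{-A_0t}b\|_2\dd t,\qquad W\ge1+2R\|K_0\|_2,\qquad f_0=1+W+R\|K_0\|_2 .
\end{equation}
For $\theta$ near $\theta_0$, variation of constants gives $\|e^{-At}X(t_1+t)\|_2\ge\|X(t_1)\|_2-R$. Since $e^{-At}\to0$,
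\begin{equation}\label{eq:escape}
\|X(t_1)\|_2>R\ \text{ for some }t_1\quad\Longrightarrow\quad\|X(t)\|_2\to\infty .
\end{equation}

We call a reference \emph{elementary} if it is continuous and periodic and each period consists of finitely many exponential polynomial pieces, with computable coefficients and breakpoints. Fix such a reference and a radius $r>0$. An \emph{instance} is a rational pair $(\bar X,\epsilon)$ with $\epsilon>0$. Its initial data are those satisfying
\begin{equation}\label{eq:init}
|X(0)-\bar X|\le\epsilon,\qquad|X_m^s(0)-\bar X|\le\epsilon,\qquad|\hat\theta(0)-\theta_0|\le\epsilon .
\end{equation}
A run is \emph{safe} if it satisfies \eqref{eq:state} and \eqref{eq:cond}. An instance is safe if all its initial data give safe runs for all $|\theta-\theta_0|\le r$.

An \emph{offline test} is an algorithm that receives an instance. An \emph{online test} is an algorithm that may read the signals of a run at any times and to any accuracy. A test may accept, reject or never stop. It is \emph{sound} if everything it accepts is safe.

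\begin{problem}\label{prob}
Find a sound offline test that accepts every safe instance, or a sound online test that accepts every safe run.
\end{problem}

\begin{remark}
A systematic search for a finitely checkable certificate, such as a parameter-dependent Lyapunov function or a formal proof, is an offline test. Problem \ref{prob} asks for less than a decision procedure, since the test need not stop in unsafe cases.
\end{remark}

\section{MRAC near the saturation limit}\label{sec3}

In this section, we show that pieces of reference can be designed to apply prescribed piecewise linear maps to small deviations from a periodic motion. We first show that Assumption \ref{as:switch} can be met.

\begin{lemma}\label{lm:lq}
Let $(A_0,b)$ be controllable with $-A_0$ Hurwitz, and let $Y>0$ solve $A_0Y+YA_0^\top=bb^\top$. The gains $K_0$ for which $A_m$ is Hurwitz and Assumption \ref{as:switch} holds form an open set. This set contains $-\gamma Y^{-1}b$ for every $\gamma>1/2$, and in particular the minimum-energy LQ gain $-Y^{-1}b$.
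\end{lemma}

\begin{proof}
Openness follows from the implicit function theorem. Let $K_0=-\gamma Y^{-1}b$, and choose coordinates in which $Y=I$ and $b$ is a multiple of $e_1$. Then
\[
A_0=S+\tfrac12bb^\top,\qquad A_m=S-(\gamma-\tfrac12)bb^\top,\qquad S=\begin{bmatrix}0&-s^\top\\ s&S_1\end{bmatrix}=-S^\top .
\]
The pairs $(S,b)$ and $(S_1,s)$ are controllable. In particular $A_m$ is Hurwitz.

The Lie algebra generated by $A_0$ and $A_m$ contains $S$ and $e_1e_1^\top$. The first row, the first column and the block $S_1$ of $S$ lie in different eigenspaces of $[e_1e_1^\top,\,\cdot\,]$, so each of these three parts is in the algebra. Brackets with the third part replace $s$ by $S_1^js$ in the other two. The algebra therefore contains all $e_1e_i^\top$ and $e_ie_1^\top$, and hence all matrices.

Let $\Sigma$ be the semigroup generated by $e^{tA_0}$ and $e^{tA_m}$, $t>0$. Since $S$ is a convex combination of $A_0$ and $A_m$, the Lie product formula puts $e^{tS}$ in the closure of $\Sigma$ for $t\ge0$. The same holds for $t<0$, because $e^{tS}$ returns arbitrarily close to $I$. The product formula for $A_0-S$ and $A_m-S$ now gives $e^{tbb^\top}$ for all real $t$. So $\Sigma$ is dense in $GL_n^+$.

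By Krener's theorem (\cite{Kr}; see \cite[Chapter 4]{So}), the Lie rank condition implies that some product $\Xi_1(t)$ of these exponentials has rank $n^2$ on an open set of positive times. Its image $\mathcal O$ is open. By density there is $G\in\Sigma$ with $G^{-1}\in\mathcal O$. The product $\Xi_1(t)G$ satisfies Assumption \ref{as:switch}.
\end{proof}

From now on Assumptions \ref{as:plant} and \ref{as:switch} hold. Put $\tilde K=\hat K-K$ and $\tilde l=\hat l-l$. Then $\dot E=A_mE+b(\tilde K^\top X+\tilde lv)/l$ and, as in \cite{ChSuNa},
\begin{equation}\label{eq:V}
V=\frac{E^\top PE}{M^2-E^\top PE}+\frac{\|\tilde K\|_2^2}{2l\Gamma_K}+\frac{\tilde l^2}{2l\Gamma_l}\quad\text{satisfies}\quad\dot V=-\frac{M^2E^\top QE}{(M^2-E^\top PE)^2}.
\end{equation}
Define
\[
z=\sqrt V,\qquad\delta=(\delta_0,\delta_1)=(1/l-1,\ K_0-K/l),\qquad\nu=|\delta|+z .
\]
We only consider runs with small $\nu(0)$. For these, $z$ is nonincreasing and comparable to $|(E,\tilde K,\tilde l)|$, and $|\delta|$ is comparable to $|\theta-\theta_0|$. The projection is never active. Solutions are unique, exist for all time and depend continuously on the data.

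Let $w$ be a continuous, periodic, piecewise linear function with values in $[-1,W]$. It specifies by how much the control demand is to exceed the limit. Set
\begin{equation}\label{eq:ref}
u^*=\sat(1+w),\qquad X^*(t)=-\int_0^\infty e^{-A_0s}b\,u^*(t+s)\dd s,\qquad f=1+w-K_0^\top X^* .
\end{equation}
Then $X^*$ is the periodic solution of $\dot X^*=A_0X^*+bu^*$, and $\|X^*\|_2\le R$ and $|f|\le f_0$. If the breakpoints of $w$ and its values there are computable, then $f$ is elementary and $X^*(0)$ is computable.

Let $\xi=X-X^*$. For small $|\xi|+\nu$ the lower input limit is inactive, and so
\[
(u-K^\top X)/l=\min\{f,(1-K^\top X)/l\}+O(z).
\]
Substituting in \eqref{eq:plant} gives
\begin{equation}\label{eq:xi}
\dot\xi=A_m\xi-b\big[(w+K_0^\top\xi-\delta_0-\delta_1^\top X)_+-w_+\big]+O(z),
\end{equation}
with constants independent of $w$.

A \emph{gate} $J$ is a continuous piecewise linear function $w:[0,T]\to[-1,W]$ that vanishes at both ends and has computable breakpoints and values there. Its \emph{map} $\Psi_J$ is the time-$T$ map of
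\begin{equation}\label{eq:ideal}
\dot\xi=\begin{cases}A_m\xi,&w(t)<0,\\ A_0\xi,&w(t)>0,\\ A_m\xi-b(K_0^\top\xi)_+,&w(t)=0.\end{cases}
\end{equation}
This map is a positively homogeneous, bi-Lipschitz bijection. Concatenating gates composes their maps. A gate is \emph{linear} if $w$ has finitely many zeros, in which case $\Psi_J$ is a matrix. An \emph{identity gate} is a linear gate with matrix $I$. For a linear gate with transition matrix $\Phi$, define the matrix $\Omega_J(x)$ by
\begin{equation}\label{eq:Omega}
\Omega_J(x)\delta=\int_{\{w>0\}}\Phi(T,t)\,b\,\big(\delta_0+\delta_1^\top X^*(t)\big)\dd t,
\end{equation}
where $\dot X^*=A_0X^*+bu^*$ and $X^*(0)=x$. It is affine in $x$.

When a gate occurs as a piece of $w$, we write $\xi,z,\nu$ for the values at its start and $\xi^+,z^+$ for the values at its end.

\begin{lemma}\label{lm:gate}
For every gate $J$ there are constants $C,r_J>0$, independent of the rest of $w$, such that the following hold when $|\xi|+\nu\le r_J$.
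\begin{enumerate}
\item $|\xi(t)|\le C(|\xi|+\nu)$ throughout the gate, and $|\xi^+-\Psi_J(\xi)|\le C(\nu+|\xi|^2)$.
\item If $J$ is linear and $X^*=x$ at its start, then $|\xi^+-\Psi_J\xi-\Omega_J(x)\delta|\le C(z+|\xi|^2+|\delta|^2)$.
\item If $J$ is an identity gate, then $z^+\le\alpha_Jz$ for a constant $\alpha_J<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=|\xi|+\nu$. Gronwall's inequality in \eqref{eq:xi} gives $|\xi(t)|\le C\varepsilon$. So $y=K_0^\top\xi-\delta_0-\delta_1^\top X$ is $O(\varepsilon)$. The bracket in \eqref{eq:xi} equals $0$, $y$ or $y_+$ according as $w<0$, $w>0$ or $w=0$, unless $0<|w|\le|y|$. These exceptional times have measure $O(\varepsilon)$, since $w$ is piecewise linear. Using the three expressions at all times thus makes an error with integral $O(\varepsilon^2)$. Replacing $X$ by $X^*$ in $y$ costs another $O(\varepsilon^2)$. This proves statement 2 by variation of constants. Dropping $\delta$ costs $O(|\delta|)$, which proves statement 1 by Gronwall's inequality.

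Suppose that statement 3 fails for all $r_J$ and $\alpha_J$. Then there is a sequence of runs with $\varepsilon\to0$, $z>0$ and $z^+/z\to1$. Along a subsequence $X^*$ converges on the gate, $X$ has the same limit, and $v$ tends to $v^*=u^*-K_0^\top X^*$. Divide $(E,\tilde K,\tilde l)$ by the initial value of $z$. The quotients solve linear equations with uniformly convergent coefficients, so a further subsequence converges to a nonzero solution of the limit equation.

By \eqref{eq:V}, this solution has $E\equiv0$. Hence $(\tilde K,\tilde l)$ is a nonzero constant and
\[
(\tilde K-\tilde lK_0)^\top X^*+\tilde lu^*\equiv0 .
\]
If $\tilde l\ne0$, this expresses $u^*$ as a linear feedback of $X^*$. If $\tilde l=0$, we reach the same conclusion by differentiating until $u^*$ appears, which happens by controllability. So $u^*$ is analytic. But $w$ takes both signs in an identity gate, because $e^{TA_0}\neq I$ and $e^{TA_m}\ne I$. Thus $u^*$ is constant on an interval without being constant, a contradiction.
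\end{proof}

A \emph{hinge} is a map $\xi\mapsto G\xi+c(a^\top\xi)_+$ with rational data, $a\ne0$, and $G,\,G+ca^\top\in GL_n^+$. Its \emph{plane} is $a^\perp$; if $c=0$ we regard the plane as empty. The inverse of a hinge is a hinge. A point is \emph{regular} for a composition of hinges if, at each stage, its image is off the plane of the next hinge.

\begin{theorem}\label{th:gates}
Let Assumptions \ref{as:plant} and \ref{as:switch} hold.
\begin{enumerate}
\item Every computable $G\in GL_n^+$ is the matrix of a linear gate.
\item Let $H$ be a composition of hinges, $\mathcal C$ a compact set of regular points and $\eta>0$. Then some gate has a map $\Psi$ with $\Psi=H$ on $\mathcal C$ and $|\Psi(\xi)-H(\xi)|\le\eta|\xi|$ on $\R^n$.
\end{enumerate}
\end{theorem}

We use one fact about computability. If a computable map is injective on a closed rational ball, then computable points of its image have computable preimages in the ball. They are found by subdividing the ball.

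\pf{Proof of statement 1} In Assumption \ref{as:switch}, select $n^2$ variables with a nonsingular Jacobian, and fix the others at nearby rational values. The inverse function theorem shows that every computable matrix near $I$ is a product of exponentials with computable positive times. Since $GL_n^+$ is connected, $G$ is a product of such matrices. Each factor $e^{tA_0}$ or $e^{tA_m}$ is realized by a triangular pulse of duration $t$ and height $1/2$ or $-1/2$, respectively. \qed

\pf{Proof of statement 2} Hinges are Lipschitz and homogeneous, so it suffices to treat one hinge. By statement 1, we may take $H(\xi)=\xi+c(a^\top\xi)_+$ with $c\neq0$ and $1+a^\top c>0$.

We may also assume $a^\top c>0$. Indeed, if $a^\top c<0$, then $(I+ca^\top)^{-1}H$ has the same form with the pair $(-a,\,c/(1+a^\top c))$, whose inner product is positive. If $a^\top c=0$, write $H=(H\circ H_1^{-1})\circ H_1$ with $H_1(\xi)=\xi+a(a^\top\xi)_+$. Both factors have the plane $a^\perp$, preserve its sides and fall under the other cases.

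We have $K_0^\top b=\operatorname{tr}A_m-\operatorname{tr}A_0<0$, so $\gamma=-a^\top c/K_0^\top b$ is positive. Choose a rational $G\in GL_n^+$ that maps $a^\perp$ onto $K_0^\perp$ and $c$ to $-\gamma b$. Then $K_0^\top G=a^\top$. For computable $t>0$, concatenate a linear gate with matrix $G$, an interval of length $\gamma t$ on which $w=0$, and a linear gate with matrix $G^{-1}e^{-\gamma tA_m}$. By \eqref{eq:ideal}, the resulting map $\Psi_t$ satisfies, for small $t$,
\begin{gather*}
\Psi_t(\xi)=\xi+tc(a^\top\xi)_++O(t^2)|\xi|,\\
\Psi_t(\xi)=\xi\ \text{ if }a^\top\xi\le-Ct|\xi|,\qquad\Psi_t(\xi)=B_t\xi\ \text{ if }a^\top\xi\ge Ct|\xi|,
\end{gather*}
where $B_t=G^{-1}e^{-\gamma tA_m}e^{\gamma tA_0}G=I+tca^\top+O(t^2)$.

We extend this family to negative parameters. Make the same construction for $(-a,-c)$, obtaining $\Psi'_t$ and $B'_t=I+tca^\top+O(t^2)$. Put $\Psi_{-t}=(B'_t)^{-1}\Psi'_t$ and $B_{-t}=(B'_t)^{-1}$. Then $\Psi_{-t}$ is the map of a gate. Outside the wedge $|a^\top\xi|<Ct|\xi|$, it again equals $I$ on the negative side and $B_{-t}$ on the positive side. The function $t\mapsto B_t$ is $C^1$ near $0$, with derivative $ca^\top$ at $0$.

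Now $H$ is the flow of $\dot\xi=c(a^\top\xi)_+$ at time $t_0=\ln(1+a^\top c)/a^\top c$, and $|a^\top\xi|$ does not decrease along this flow. By the error bound for Euler's method, the first $k$ iterates of $\Psi_{t_0/k}$ stay within $O(1/k)|\xi|$ of the flow. For large $k$, the $k$-th iterate is therefore $I$ on the negative part of $\mathcal C$. On the positive part it is the matrix $D_k=(B_{t_0/k})^k$, and $D_k\to I+ca^\top$.

It remains to remove this last error. Choose $n^2$ rational pairs $(a_i,c_i)$ near $(a,a)$ such that the matrices $c_ia_i^\top$ form a basis and each $a_i^\top\xi$ has the sign of $a^\top\xi$ on $H(\mathcal C)$. Let $B^{(i)}_t$ be the corresponding families. The map $(t_i)\mapsto\prod_iB^{(i)}_{t_i}$ is a $C^1$ diffeomorphism near $0$. It takes the value $(I+ca^\top)D_k^{-1}$ at computable $t_i$, which tend to $0$ as $k\to\infty$. Append the gates with these parameters, omitting any with $t_i=0$. For large $k$ the total map equals $H$ on $\mathcal C$, and it tends to $H$ uniformly on the unit sphere. \qed

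\section{Verification under state and input constraints}\label{sec4}

In this section, we construct three kinds of gates. The first executes one step of a machine. The second converts a parameter error into a large displacement in a known direction. The third makes the state diverge when $\xi$ reaches a set size. We then combine them to prove the main theorem.

\subsection{The machine gate}

A two-counter machine has finitely many states $q$ and configurations $(q,c_1,c_2)$ with integers $c_1,c_2\ge0$. Each rule leads from one state to another and acts on one counter. It tests that the counter is zero, tests that it is positive, increments it, decrements it (if positive) or leaves it unchanged. The machine is \emph{deterministic} if any two distinct rules from the same state are the two tests of one counter. It is \emph{reversible} if the same holds for rules into the same state.

Morita \cite{Mor} proved that every deterministic Turing machine is simulated by a deterministic reversible two-counter machine. Applying this to a universal machine gives one such counter machine, with a final state from which no rule starts, and a computable sequence of initial configurations. The run from the $N$-th configuration reaches the final state if the $N$-th Turing machine halts on empty input, and is infinite otherwise.

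Number the final state $-1$ and the other states $1,2,\dots$. The \emph{code} of $(q,c_1,c_2)$ is
\[
(3q+2^{-c_1},\ 3q+2^{-c_2},\ 0,\dots,0)\in\R^{n-1}.
\]
Each rule acts on codes by an affine map $\tau$. Its linear part multiplies the coordinate of the counter concerned by $1/2$ for an increment and by $2$ for a decrement, and is the identity otherwise.

We attach a box to each rule from a state $q$. For the counter concerned, take the side $3q+\{1\}$ for a zero test, $3q+[0,\frac12]$ for a positive test or a decrement, and $3q+[0,1]$ otherwise. Take $3q+[0,1]$ for the other counter and $\{0\}$ in any further coordinates. The \emph{source box} is the closed $\frac1{10}$-neighbourhood of this product, and the \emph{target box} is its image under $\tau$. Finally, put
\[
[x]=(x,1)\in\R^n,\qquad h=(-6,-6,0,\dots,0)\in\R^{n-1},\qquad\varphi(\xi)=\min(\xi_n,-\xi_1),\qquad e=e_1+e_n .
\]
The function $\varphi$ is $1$-Lipschitz, and for all real $\sigma$,
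\begin{equation}\label{eq:phi}
\varphi(\sigma e)=-|\sigma|,\qquad2\varphi(\xi+\sigma e)\le\xi_n-\xi_1 .
\end{equation}

\begin{lemma}\label{lm:machine}
For every integer $\beta\ge1$ there is $C_0\ge1$ with the following property. For every rational $\rho\in(0,\frac1{45}]$, some gate has a map $F$ such that, for $s>0$,
\begin{enumerate}
\item $F(s[x])=\beta\rho s\,[\tau(x)]$ if $x$ is in the source box of a rule with map $\tau$,
\item $F(s[x])=\beta s\,[h+\rho(x-h)]$ if $|x-h|\le9/2$,
\item $|F(\xi)|\le C_0|\xi|$ for all $\xi$, and $|F(\xi)|\le C_0\rho|\xi|$ if $\varphi(\xi)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the box $|x-h|\le\frac1{10}$ as a further source and target, with $\tau$ the identity. Project all boxes to the $(x_1,x_2)$-plane. By determinism, the source rectangles are pairwise disjoint, and on each axis any two of their sides are equal or disjoint. By reversibility, the same is true of the targets.

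We use the shears $x_1\mapsto x_1+\psi(x_2)$, the stretches $x_1\mapsto\psi(x_1)$, and the same maps with the coordinates exchanged. Here $\psi$ is continuous, rational and piecewise linear, with positive slopes in the case of a stretch. Each such map is a composition of an affine map and maps $x_i\mapsto x_i+c(x_j-d)_+$, one for each breakpoint. These are the restrictions to $\xi_n=1$ of the hinges $\xi_i\mapsto\xi_i+c(\xi_j-d\xi_n)_+$. We always place the breakpoints off the sides of the rectangles. For shears we take $\psi$ constant on each side.

After one shear, the sources have pairwise disjoint $x_1$-sides. After another shear, to be undone at the end, the targets have pairwise disjoint $x_2$-sides. Now shear $x_2$ so that the $x_2$-sides of the sources are disjoint and ordered like those of the targets. Stretch $x_2$ to make them coincide. Stretch $x_1$ to give the $x_1$-sides the correct lengths, and shear $x_1$ to put them in place. Each source is mapped onto its target by an affine map with positive diagonal linear part, which must be $\tau$. We obtain a composition of hinges $H$ such that $[x]$ is regular and $H([x])=[\tau(x)]$ for $x$ in any source box.

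Write $\xi=(\xi',\xi_n)$ and define
\[
U(\xi)=(\xi'-\xi_nh,\ \varphi(\xi)),\qquad H_\rho(\xi)=\rho\xi+(1-\rho)(\xi_n)_+e_n,\qquad S_\rho=U^{-1}\circ H_\rho\circ U .
\]
Since $\varphi(\xi)=\xi_n-(\xi_1+\xi_n)_+$, the map $U$ is a hinge, with determinants $1$ and $6$. We have $|S_\rho(\xi)|\le C|\xi|$ with $C$ independent of $\rho$. Also $S_\rho(\xi)=\rho\xi$ if $\varphi(\xi)\le0$, and $S_\rho([x])=[h+\rho(x-h)]$ if $x_1\le-1$.

The source boxes of rules lie in $x_1>2$. The box $|x-h|\le9/2$ lies in $x_1<-1$, and $S_\rho$ sends it into $|x-h|\le\frac1{10}$. All the corresponding points $[x]$ are therefore regular for $\beta H\circ S_\rho$. Apply Theorem \ref{th:gates} to this map with $\eta=\rho$, and use homogeneity.
\end{proof}

\subsection{The probing gates}

\begin{lemma}\label{lm:probe}
There are a basis $\ell_0,\dots,\ell_n$ of the linear functionals of $\delta$ and a number $\alpha<1$ with the following property. For every $\eta>0$ there is $C$ such that, for every integer $L\ge1$, there are $n+1$ gates and a constant $C_L$ for which the $j$-th gate satisfies
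\[
|\xi^+-\xi-L\ell_j(\delta)e|\le\tfrac\eta2\Delta+C\nu+C_L(|\xi|^2+\nu^2),\qquad z^+\le\alpha^Lz,
\]
whenever $|\xi|+\nu\le1/C_L$. Here $\Delta=L\max_i|\ell_i(\delta)|$.
\end{lemma}

\begin{proof}
For an identity gate $J$, let $x_J$ be the value of $X^*(0)$ when $w$ is the periodic repetition of $J$. We claim that for every $\delta\ne0$ some identity gate has $\Omega_J(x_J)\delta\ne0$.

Suppose first that $\delta_1\ne0$. Take three triangular pulses of heights $-\frac12,\frac12,-\frac12$ and durations $1,t_1,1$, with $t_1$ rational. Complete them to an identity gate by Theorem \ref{th:gates}. Small piecewise linear changes of $w$, compactly supported inside the two negative pulses, leave $\Phi$ unchanged and change $u^*$ by the same amount. By controllability, for every small rational vector $y$ there is such a change that moves $X^*(1)$ by $y$ and leaves $X^*$ unchanged outside the three pulses. It can be taken as a computable combination of finitely many rational piecewise linear functions. Then $x_J$ is unchanged, while \eqref{eq:Omega} changes by
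\[
\Phi(T,1)\int_0^{t_1}e^{-A_0t}b\,\delta_1^\top e^{A_0t}y\dd t=t_1\Phi(T,1)\big(b\delta_1^\top+O(t_1)\big)y .
\]
This is nonzero for small $t_1$ and suitable $y$. So one of the two gates proves the claim.

Suppose next that $\delta_1=0$. For a linear gate, the affine map $\xi\mapsto\Psi_J\xi+\Omega_J\delta$ is then a composition of flows of $\dot\xi=A_m\xi$ and $\dot\xi=A_0\xi+b\delta_0$. Assume that it is the identity for every identity gate. Appending a gate with matrix $\Psi_J^{-1}$ shows that the affine map depends only on $\Psi_J$. The affine map belonging to $2I$ therefore commutes with all the others. Its unique fixed point is fixed by both flows at all positive rational times, so it is an equilibrium of both. This forces $\delta_0=0$, and the claim is proved.

By the claim, we can choose identity gates $J_0,\dots,J_n$ and unit vectors $a_0,\dots,a_n$ such that the functionals $\ell_j(\delta)=a_j^\top\Omega_{J_j}(x_{J_j})\delta$ form a basis. The singular matrix $ea_j^\top$ is a limit of rational matrices in $GL_n^+$. Choose one of them, $G_j$, with
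\[
|G_j\Omega_{J_j}(x_{J_j})\delta-\ell_j(\delta)e|\le\tfrac\eta2\max_i|\ell_i(\delta)|\qquad\forall\ \delta .
\]
The $j$-th gate consists of a linear gate with matrix $G_j^{-1}$, then $L$ copies of $J_j$, then a linear gate with matrix $G_j$.

Apply statement 1 of Lemma \ref{lm:gate} to the outer gates, and statements 2 and 3 to the copies. Statement 3 gives the bound on $z^+$, with $\alpha=\max_j\alpha_{J_j}$. It also shows that the terms $Cz$ in statement 2 form a geometric series.

During the copies, the difference between $X^*$ and the periodic solution belonging to $J_j$ solves $\dot y=A_0y$. At their end its Euclidean norm is at most $2R$. At $i$ copies before the end it is therefore at most $2R\|e^{-iTA_0}\|_2$, which is summable in $i$. Hence the $L$ offsets $\Omega_{J_j}(x)\delta$ add up to $L\Omega_{J_j}(x_{J_j})\delta+O(|\delta|)$, uniformly in $L$. All remaining errors are quadratic, with constants that depend on $L$.
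\end{proof}

\subsection{The exit gate}

\begin{lemma}\label{lm:exit}
There are rational constants $C_2\ge1$ and $r_*>0$ such that, for every integer $p\ge1$, some gate has the following properties, where $\Lambda=2^pC_2$.
\begin{enumerate}
\item If $\Lambda|\xi|\le1$ and $\Lambda\nu\le1$, then $|\xi^+-\xi|\le C_2\nu+\frac12\Lambda|\xi|^2$.
\item If $\theta=\theta_0$, $\Lambda z\le1$ and $r_*/4\le2^p|\xi|\le r_*$, then $\|X(t)\|_2\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The gate consists of $p$ copies of a linear gate with matrix $2I$, an identity gate $Z$ chosen below, and $p$ copies of a linear gate with matrix $I/2$.

Between two of these gates, let $2^iI$ be the product of the preceding matrices, and let $y$ be the current deviation divided by $2^i$. By Lemma \ref{lm:gate}, the next gate changes $y$ by at most $C(2^{-i}\nu+2^i|y|^2)$. Each $i\in\{0,\dots,p\}$ occurs at most twice. So, while $|y|\le\bar y:=2(|\xi|+4C\nu)$, the total change is at most $4C(\nu+2^p\bar y^2)$. If $2^p(|\xi|+\nu)$ is small enough, then $8C2^p\bar y\le1$, Lemma \ref{lm:gate} applies at each stage, and $|y|\le\bar y$ persists by induction. Consequently
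\begin{equation}\label{eq:scaled}
|y-\xi|\le C'(\nu+2^p|\xi|^2)\qquad\text{whenever }2^p(|\xi|+\nu)\le1/C',
\end{equation}
with $C'$ independent of $p$. This gives statement 1 for every sufficiently large $C_2$.

For the first $p$ gates, \eqref{eq:scaled} holds with a constant $C''$ that does not depend on $Z$. Choose a rational $r_*\le1/(4C'')$. Under the hypotheses of statement 2, and for large $C_2$, the deviation at the start of $Z$ then has norm at least $r_*/8$.

Let $Z$ begin with a ramp from $0$ to $W$ in unit time, a plateau of integer length $T_1$, and a ramp back to $0$. Complete it to an identity gate by Theorem \ref{th:gates}. Suppose that $X$ does not diverge. By \eqref{eq:escape}, $\|X\|_2\le R$ and $\|\xi\|_2\le2R$ at all times, and
\[
\dot\xi=A_0\xi+b\big[\sat\big(1+w+K_0^\top\xi+O(z)\big)-\sat(1+w)\big].
\]
Thus $|\dot\xi|\le C(|\xi|+z)$. For large $C_2$, the deviation after the first ramp has norm at least some $c>0$ independent of $T_1$. On the plateau both saturations equal $1$, by \eqref{eq:RW}, so $\dot\xi=A_0\xi$. Choose $T_1$ such that $\|e^{A_0T_1}y\|_2>2R$ whenever $|y|\ge c$. This gives a contradiction. Having fixed $Z$, take $C_2$ large enough for both statements.
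\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:plant} and \ref{as:switch} hold, and let $M_x\ge R+1$ and $f_M\ge f_0$. There are an elementary reference $f$ with $|f|\le f_0$, a rational $r>0$, and an algorithm that computes an instance $(\bar X_N,\epsilon_N)$ from each $N$, such that the loop \eqref{eq:plant}--\eqref{eq:adapt} behaves as follows for all initial data \eqref{eq:init} of that instance.
\begin{enumerate}
\item If the $N$-th Turing machine does not halt, then for every $\theta$ with $|\theta-\theta_0|\le r$, both \eqref{eq:state} and \eqref{eq:cond} hold, and $E$ and $\hat\theta-\theta$ tend to zero exponentially.
\item If it halts, then $\|X(t)\|_2\to\infty$ for all $\theta$ in a neighbourhood of $\theta_0$, which depends on $N$. For these $\theta$, both \eqref{eq:state} and \eqref{eq:cond} fail.
\end{enumerate}
\end{theorem}

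\pf{Construction of the reference} All constants chosen below are rational. Fix $C_1\ge11$ such that $|x|\le C_1$ for every $x$ within distance $1$ of a code. Take $C_2$ and $r_*$ from Lemma \ref{lm:exit}. Put $\eta_0=10^{-4}/C_1$, and choose an integer $\beta\ge4$ with
\begin{equation}\label{eq:beta}
C_1^2C_2r_*/\beta\le\eta_0 .
\end{equation}
Take $C_0$ from Lemma \ref{lm:machine}. Define $\eta_1$ and $\eta$, and choose a negative integer power $\rho$ of $\beta$, as follows:
\begin{equation}\label{eq:rho}
\eta_1=\tfrac12(4C_0)^{-n},\qquad\eta=\frac{\eta_1}{4C_1},\qquad\rho\le\min\Big\{\beta^{-2},\ \frac{\eta_0\eta_1}{2C_0C_1}\Big\}.
\end{equation}
Put $\kappa=\beta\rho\le1/4$. This fixes the machine gate and its map $F$.

Step $k=0,1,\dots$ consists of the exit gate, the probing gate with index $j=k\bmod(n+1)$, and the machine gate, in this order. Let $w$ be the concatenation of all steps, and let $f$ be given by \eqref{eq:ref}. From here on, $\xi_k,z_k,\nu_k$ denote the values at the start of step $k$. Put $\sigma_k=L\ell_j(\delta)$. Then $|\sigma_k|\le\Delta$, with equality at least once in any $n+1$ consecutive steps.

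It remains to choose $L$ and $p$. Suppose $\Lambda|\xi_k|\le1$ and $\Lambda\nu_k\le1$. After the exit gate, the deviation is at most $2|\xi_k|+C_2\nu_k\le(2+C_2)/\Lambda$. So Lemmas \ref{lm:probe} and \ref{lm:gate} apply to the other two gates if $p$ is large in terms of $L$. Since $F^{-1}$ is Lipschitz, the error of the machine gate can be moved inside $F$. We obtain
\begin{gather}
\xi_{k+1}=F(\xi_k+\sigma_ke+d_k),\qquad z_{k+1}\le\alpha^Lz_k,\label{eq:step}\\
|d_k|\le\tfrac\eta2\Delta+C_3\nu_k+\tfrac12\Lambda|\xi_k|^2+C_L'(|\xi_k|^2+\nu_k^2).\nonumber
\end{gather}
Here $C_3$ is independent of $L$ and $p$, and $C'_L$ is independent of $p$.

The initial data \eqref{eq:init} satisfy $z_0\le C_4(|\delta|+\epsilon)$ for a fixed $C_4\geq1$. Choose $L$ such that $\alpha^L\le\kappa^2$ and $(C_3+1)(C_4+1)|\delta|\le\frac\eta2\Delta$ for all $\delta$. Then choose $p$ large enough for \eqref{eq:step} and for $\Lambda\ge2C_L'$. This fixes $f$.

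\pf{Construction of the instances} Let $y_k$ be the code of the $k$-th configuration in the $N$-th run of the counter machine. Let $c$ be the larger of its initial counters, and let $k_f\le\infty$ be the step at which it reaches the final state. Put $s_*=2^{-p}r_*/12$. Choose $\bar s_0=s_*\beta^{-i}$ with an integer $i\ge1$ so large that
\begin{equation}\label{eq:s0}
2^c\Lambda C_1^2\bar s_0\le\eta_0 ,
\end{equation}
and put $\bar s_k=\kappa^k\bar s_0$. Let $\epsilon_N=\bar s_0^2/(2C_4(C_3+1))$, and let $\bar X_N$ be a rational point within $\epsilon_N$ of $X^*(0)+\bar s_0[y_0]$. Then $|\xi_0-\bar s_0[y_0]|\le\bar s_0^2$.

We also require $r$ and $\bar s_0$ to lie below finitely many positive bounds that do not depend on $N$. These ensure that $\nu_0$ is small in the sense of Section \ref{sec3}, that $\Lambda\nu_0\le1$, and that
\begin{equation}\label{eq:r}
5\Lambda C_1^2\Delta\le\eta\,\eta_0^2\qquad\text{for }|\theta-\theta_0|\le r .
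\end{equation}
One more such bound appears in the proof of statement 1. Since $X^*(0)$ is computable, the instance is computable from $N$.

With these choices, as long as $\Lambda|\xi_i|\le1$ for all $i\le k$, we have \eqref{eq:step}, $z_k\le\kappa^{2k}z_0$, and
\begin{equation}\label{eq:d}
|d_k|\le\eta\Delta+\Lambda(|\xi_k|^2+\bar s_k^2).
\end{equation}
Wherever \eqref{eq:d} is used below, the accompanying bound on $|\xi_k|$ implies $\Lambda|\xi_k|\le1$.

\pf{The loop follows the machine} We use the following elementary fact. If $|x|\le C_1$ and $|d|\le\omega s$ with $\omega\le1/2$, then
\begin{equation}\label{eq:chart}
s[x]+d=s'[x']\quad\text{with}\quad|s'/s-1|\le\omega,\qquad|x'-x|\le4C_1\omega .
\end{equation}
Let $k_*$ be the first $k$ with $\Delta>\eta_0\bar s_k$, so that $k_*=\infty$ if $\delta=0$. We claim that for all finite $k\le\min(k_*,k_f)$,
\begin{equation}\label{eq:follow}
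\xi_k=s_k[x_k],\qquad|s_k/\bar s_k-1|\le0.01,\qquad|x_k-y_k|\le0.01 .
\end{equation}
For $k=0$ this follows from \eqref{eq:chart} with $\omega=\bar s_0$. Suppose it holds for all $i<k$. By \eqref{eq:d},
\[
\omega_i:=|\sigma_ie+d_i|/s_i\le3\Delta/\bar s_i+2\Lambda C_1^2\bar s_i\le3\eta_0\kappa^{k-1-i}+2\eta_02^{-c}\kappa^i ,
\]
where we used $k-1<k_*$ and \eqref{eq:s0}. In particular $\sum_{i<k}\omega_i\le7\eta_0$. By \eqref{eq:chart}, the perturbed point at step $i$ is within $\frac1{10}$ of $y_i$. It thus lies in the source box of the correct rule, and statement 1 of Lemma \ref{lm:machine} applies. The bound on $s_k$ follows.

Between steps $i$ and $k$, an error in the coordinate of counter $j$ is multiplied by $2^{c_j(i)-c_j(k)}$, where $c_j(i)$ is the value of that counter at step $i$. Errors in other coordinates are unchanged. All these factors are at most $\min(2^{k-i},2^{c+i})$. Use the first bound for the first term of $\omega_i$, and the second bound for the second term. This gives
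\[
|x_k-y_k|\le4C_1\big(2^c\bar s_0+12\eta_0+4\eta_0\big)\le68C_1\eta_0<0.01,
\]
and \eqref{eq:follow} is proved.

\pf{Proof of statement 1} Here $k_f=\infty$. If $\delta=0$, then \eqref{eq:follow} holds for all $k$. Let $\delta\ne0$. We show that $|\xi_k|\le\Delta/2$ for all $k>k_*$. Write $\tilde\xi_k=\xi_k+\sigma_ke+d_k$. By \eqref{eq:r} and \eqref{eq:d},
\[
|d_k|\le2\eta\Delta\qquad\text{for }k\ge k_*,\text{ as long as }|\xi_k|\le2C_1\Delta/\eta_0 .
\]

First, $|\xi_k|\le\eta_1\Delta$ for $k=k_*$ or for $k=k_*+1$. To see this, let $k=k_*$. Then $|\xi_k|\le1.01C_1\Delta/\eta_0$ by \eqref{eq:follow}. If $|\xi_k|>\eta_1\Delta$, then $s_k>\eta_1\Delta/C_1=4\eta\Delta$. The machine is not in its final state, so the first coordinate of $x_k$ exceeds $2$. By \eqref{eq:phi},
\[
2\varphi(\tilde\xi_k)\le-s_k+2|d_k|\le0 .
\]
Statement 3 of Lemma \ref{lm:machine} and \eqref{eq:rho} then give $|\xi_{k+1}|\le2C_0\rho C_1\Delta/\eta_0\le\eta_1\Delta$.

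Next, suppose that $k\geq k_*$ and $|\xi_k|\le a\Delta$ with $\eta_1\le a\le1/2$. Then $|\xi_k+d_k|\le2a\Delta$, and there are two cases.
\begin{enumerate}
\item[(i)] If $\varphi(\tilde\xi_k)\le0$, then $|\xi_{k+1}|\le2C_0\rho\Delta\le\eta_1\Delta$.
\item[(ii)] If $\varphi(\tilde\xi_k)>0$, then $|\sigma_k|<2a\Delta$ by \eqref{eq:phi}, and so $|\xi_{k+1}|\le4C_0a\Delta$.
\end{enumerate}
Case (i) resets $a$ to $\eta_1$. Case (ii) multiplies $a$ by $4C_0$, and it is impossible when $|\sigma_k|=\Delta$. Starting from $a=\eta_1$, case (ii) therefore occurs at most $n$ times in a row, and $a$ never exceeds $(4C_0)^n\eta_1=1/2$.

We have shown that $|\xi_k|\le\max(2C_1\bar s_k,\Delta/2)$ for all $k$. Hence $z_k\le\kappa^{2k}z_0$ for all $k$, which gives the exponential convergence. Apply Lemma \ref{lm:gate} to each whole step. It shows that $|\xi(t)|+|\hat\theta(t)-\theta_0|\le C(r+\bar s_0)$ for all $t$, with $C$ independent of $N$. For small enough $r$ and $\bar s_0$ we get
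\[
\|X\|_2<R+1,\qquad|\hat K^\top X|\le1+R\|K_0\|_2\le f_0/2\le\hat lf_M .
\]
This proves \eqref{eq:state} and \eqref{eq:cond}. \qed

\pf{Proof of statement 2} Let $\theta=\theta_0$, so that $\Delta=0$ and \eqref{eq:follow} holds up to $k_f<\infty$. The final state is numbered $-1$, so $|x_{k_f}-h|\le4.01$. For $k\ge k_f$ put $\hat s_k=\beta^{k-k_f}\bar s_{k_f}\ge\bar s_k$. Both $\kappa$ and $\bar s_0/s_*$ are negative integer powers of $\beta$. Hence $\hat s_{k_e}=s_*$ for some $k_e>k_f$.

We claim that for $k_f\le k\le k_e$ we have $\xi_k=s_k[x_k]$ with $|s_k/\hat s_k-1|\le0.1$, and that $|x_k-h|\le0.1$ if $k>k_f$. While this holds, \eqref{eq:d} gives $\omega_k=|d_k|/s_k\le2\Lambda C_1^2\hat s_k$. By \eqref{eq:beta}, the sum of these bounds over $k_f\le k<k_e$ is at most $3\Lambda C_1^2s_*/\beta\le\eta_0$. By \eqref{eq:chart}, the perturbed point stays within $9/2$ of $h$. Statement 2 of Lemma \ref{lm:machine} then gives the claim at the next step.

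At $k=k_e$ we have $5.9\le|[x_k]|\le6.1$, and so $r_*/4\le2^p|\xi_k|\le r_*$. The next gate is the exit gate, and Lemma \ref{lm:exit} shows that $X$ diverges.

For each initial datum, $\|X\|_2$ thus exceeds $R$ at some time. By continuous dependence and compactness of the set \eqref{eq:init}, the same is true for all $\theta$ in one neighbourhood of $\theta_0$. These runs diverge by \eqref{eq:escape}. They violate \eqref{eq:state}, and they violate \eqref{eq:cond} because it implies that $X$ is bounded. \qed

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{th:main}, and with its $f$ and $r$, Problem \ref{prob} has no solution. More precisely:
\begin{enumerate}
\item Every sound offline test fails to accept infinitely many safe instances.
\item Every sound online test fails to accept infinitely many safe runs, even if it is told that $\theta=\theta_0$.
\item Among the unsafe instances $(\bar X_N,\epsilon_N)$, the time for which the nominal runs satisfy the inequalities in \eqref{eq:state} and \eqref{eq:cond} has no upper bound computable from $N$.
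\item It is undecidable whether the solution of $\dot X=A_0X+b\sat(K_0^\top X+f(t))$ from a given rational initial state is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that a sound offline test missed only finitely many safe instances. After adding these to it, we would have an algorithm that accepts $N$ exactly when the $N$-th Turing machine does not halt. No such algorithm exists. This proves statement 1.

Consider the run with $\theta=\hat\theta(0)=\theta_0$ and $X(0)=X_m^s(0)=\bar X_N$. It has $z\equiv0$, so it solves the equation in statement 4. That statement now follows from Theorem \ref{th:main}. The equation is globally Lipschitz and has computable data, so all signals of this run are computable from $\bar X_N$. An online test can therefore be simulated on it, and the argument for statement 1 proves statement 2.

By \eqref{eq:follow} and the last estimate in the proof of statement 1 of Theorem \ref{th:main}, nominal runs satisfy both inequalities during the first $k_f$ steps. Each step lasts more than one time unit. A computable bound on the time would thus bound $k_f$ and decide halting. This proves statement 3.
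\end{proof}

\begin{remark}
These results do not contradict \cite{ChSuNa}, where \eqref{eq:cond} is a hypothesis. Since $M_x$ may be arbitrarily large, the other hypotheses made there can all be met. A violation of \eqref{eq:cond} can be observed online, but its validity cannot in general be confirmed. Enlarging $M_x$ or $f_M$ does not help, because the unsafe runs are unbounded.
\end{remark}

\begin{remark}
The margin in Theorem \ref{th:main} concerns constant parameters and initial data. There is no margin against time-varying disturbances: the safe nominal runs converge to $X^*$, and arbitrarily small displacements from $X^*$ along $[h]$ can lead to divergence. This is consistent with \cite{Fr,AsBo,Ra}. The theorem shows that their disturbance margin cannot be replaced by a margin in the constant parameters, which is the uncertainty model of adaptive control.
\end{remark}

\section{Example}\label{sec5}

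Consider the nominal plant $1/(s-1)^3$ and the target system $1/(s+1)^3$, with state $X=(y,\dot y,\ddot y)$:
\[
A_0=\begin{bmatrix}0&1&0\\0&0&1\\1&-3&3\end{bmatrix},\qquad
A_m=\begin{bmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{bmatrix},\qquad
b=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
K_0=\begin{bmatrix}-2\\0\\-6\end{bmatrix}.
\]
Assumption \ref{as:plant} is immediate. The gain $-Y^{-1}b$ gives the closed-loop matrix $-YA_0^\top Y^{-1}$, whose poles are all at $-1$. Single-input pole placement is unique, so $K_0=-Y^{-1}b$. Lemma \ref{lm:lq} then gives Assumption \ref{as:switch}.

Here $e^{-A_0t}b=e^{-t}(t^2/2,\ t^2/2-t,\ t^2/2-2t+1)^\top$. Integrating term by term shows that we may take $R=7$ and $W=90$, so that $f_0<136$. Theorem \ref{th:main} therefore applies for all $M_x\ge8$, all $f_M\ge136$ and all adaptation gains. In particular, there is one elementary reference $f$ for which boundedness of the solution of
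\[
\dddot y-3\ddot y+3\dot y-y=\sat\big(f(t)-2y-6\ddot y\big)
\]
from rational initial values is undecidable. We give no simulation, since the period of $f$ is very long and the radius $r$ is very small. We have not estimated either.

\section{Conclusions}\label{sec6}

We have shown that the constrained MRAC of \cite{ChSuNa} admits no exact verification procedure, offline or online, for its stability condition or its state constraint. The result holds for rational, controllable single-input plants of order at least three with all poles in the open right half-plane, for an open set of nominal gains that includes the minimum-energy design, and for a specially constructed periodic reference. It persists when the safe cases are safe for a fixed ball of constant parameters. A complete test must therefore restrict the class of loops or references, or ask for a stronger margin such as robustness to disturbances. Our proof does not cover second-order plants, plants with stable poles, or constant references.

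\begin{thebibliography}{99}
\bibitem{KaAn} S. P. K\'arason, A. M. Annaswamy. Adaptive control in the presence of input constraints. \emph{IEEE Trans. Automat. Control} 39 (1994), 2325--2330.
\bibitem{LaHo} E. Lavretsky, N. Hovakimyan. Stable adaptation in the presence of input constraints. \emph{Systems Control Lett.} 56 (2007), 722--729.
\bibitem{GhBh} P. Ghosh, S. Bhasin. State and input constrained model reference adaptive control. \emph{IEEE Conference on Decision and Control}, 2022.
\bibitem{ChSuNa} S. Chattopadhyay, S. Sukumar, V. Natarajan. Model reference adaptive control for state and input constrained linear systems. arXiv:2308.12170, 2023.
\bibitem{YoHuAn} J. Yoon, H. Hussain, A. M. Annaswamy. Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I. arXiv:2610.02151, 2026.
\bibitem{SiSo} H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50 (1995), 132--150.
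\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. System Sci.} 62 (2001), 442--462.
\bibitem{Lo} J. L\"ofberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.
\bibitem{Mo} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} 64 (1990), 2354--2357.
\bibitem{KoCoGa} P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.} 132 (1994), 113--128.
\bibitem{AsMaPn} E. Asarin, O. Maler, A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoret. Comput. Sci.} 138 (1995), 35--65.
\bibitem{GrZh} D. S. Gra\c{c}a, N. Zhong. Robust non-computability of dynamical systems and computability of robust dynamical systems. arXiv:2305.14448, 2023.
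\bibitem{Fr} M. Fr\"anzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. \emph{Computer Science Logic}, LNCS 1683, Springer, 1999.
\bibitem{AsBo} E. Asarin, A. Bouajjani. Perturbed Turing machines and hybrid systems. \emph{IEEE Symposium on Logic in Computer Science}, 2001.
\bibitem{BlBo} M. Blanc, O. Bournez. Measuring robustness of dynamical systems. Relating time and space to length and precision. arXiv:2301.12723, 2023.
\bibitem{Ra} S. Ratschan. Converse theorems for safety and barrier certificates. \emph{IEEE Trans. Automat. Control} 63 (2018), 2628--2632.
\bibitem{JuSu} V. Jurdjevic, H. J. Sussmann. Control systems on Lie groups. \emph{J. Differential Equations} 12 (1972), 313--329.
\bibitem{MoNa} A. P. Morgan, K. S. Narendra. On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$. \emph{SIAM J. Control Optim.} 15 (1977), 163--176.
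\bibitem{RuZu} D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Rev.} 65 (2023), 735--773.
\bibitem{HuLi} T. Hu, Z. Lin. \emph{Control Systems with Actuator Saturation: Analysis and Design}. Birkh\"auser, 2001.
\bibitem{Kr} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12 (1974), 43--52.
\bibitem{So} E. D. Sontag. \emph{Mathematical Control Theory}, 2nd ed. Springer, 1998.
\bibitem{Mor} K. Morita. Universality of a reversible two-counter machine. \emph{Theoret. Comput. Sci.} 168 (1996), 303--320.
\end{thebibliography}

\end{document}
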